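# Sharp Lower Bounds for Estimating Partition Functions with Data-plus-Noise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2023) learn unnormalized models by estimating the partition function from noise samples. For high-dimensional problems they recommend producing these samples by perturbing training points. We determine how good such a noise distribution can be when the model is well specified, is evaluated at the true parameter, and the perturbation law does not depend on the $n$ perturbed points. For every data density on $\mathbb R^d$ and every perturbation density, the expected second moment of the importance weights is at least $(27/16)^{d/2}/n$. We find the optimal exponent for every $n\ge d^4$. For every log-concave data density, a consistent importance-sampling estimate needs $e^{(\alpha_1-o(1))d}$ training points or noise samples, where the constant $\alpha_1\approx0.1103$ is best possible. For Gaussian data the exact constant is about $0.1226$, and it is attained by centred Gaussian perturbations with the covariance of the data. Both constants come from a sharp trade-off between the two sample sizes.

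## 1. Introduction

An unnormalized model specifies a density on $\mathbb R^d$ as $p(x;\theta)=p_0(x;\theta)/Z(\theta)$, where the partition function $Z(\theta)=\int p_0(x;\theta)\,dx$ is intractable. Given training points $x_1,\dots,x_n$ and a positive noise density $q$, the negative log-likelihood equals

$$
\mathcal L(\theta)=-\frac1n\sum_{i=1}^n\log p_0(x_i;\theta)+\log \mathbb E_{z\sim q}\left[\frac{p_0(z;\theta)}{q(z)}\right].
$$

The MECO algorithm of Jiang et al. (2023) minimizes $\mathcal L$ while tracking the inner expectation by a moving average. Its iteration bounds contain the term $\sigma_g^2/\epsilon^4$ for non-convex objectives, and $\sigma_g^2/(\mu^2\epsilon)$ under the $\mu$-Polyak–Łojasiewicz (PL) condition. Here $\sigma_g^2$ bounds the variance of $p_0(z;\theta)/q(z)$ for all $\theta$.

These guarantees are useful only if a noise distribution with moderate variance is available. Section 4.3 of that paper proposes to add an independent perturbation with density $\kappa$ to a random training point. This gives the *data-plus-noise* distribution

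$$
q(z)=\frac1n\sum_{i=1}^n\kappa(z-x_i). \tag{1}
$$

Jiang et al. take $\kappa$ to be a fitted Gaussian and approximate (1) within a mini-batch. They report that this choice performs poorly on CIFAR-10, attribute the failure partly to sparse data on a complex manifold, and leave better designs open. This raises a question: *can a better kernel $\kappa$, or a simpler data distribution, make (1) efficient in high dimension?*

We answer it with lower bounds that hold for each individual data density, together with matching constructions. Throughout, the model is well specified and $\kappa$ does not depend on the $x_i$. Fitted Gaussian kernels are treated in Section 4.3.

1. For **every density and every kernel**, the weights at the true parameter have expected second moment at least $(27/16)^{d/2}/n$. A refined bound is attained up to a factor $e^{o(d)}$ for all $n\ge d^4$, and up to a polynomial factor for $n\ge d^4(9/8)^{d/2}$.
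2. For densities with bounded heat capacity per dimension, including all log-concave ones, we determine the best possible **trade-off between training points and noise samples**. Below it, the ratio of the estimated to the true partition function tends to zero. In the same range, no algorithm that sees the model only at these points can minimize $\mathcal L$ in the worst case, even when $\mathcal L$ is a one-dimensional quadratic.
3. For **Gaussian data**, the centred Gaussian kernel with the data covariance minimizes the exponent of the larger sample size over all kernels. The exponential cost of this recipe therefore cannot be reduced by changing $\kappa$.

## 2. Related Work

### 2.1 Noise Distributions for Unnormalized Models

Noise-contrastive estimation (NCE) was developed by Gutmann and Hyvärinen (2012). Liu et al. (2022) show that its loss is flat when data and noise are far apart. Lee et al. (2022) construct a family on which NCE with moment-matched Gaussian noise is exponentially inefficient. Chehab et al. (2023) bound the error of normalizer estimates in terms of the distance between two given distributions. These results concern specified pairs of data and noise. We optimize over both the data density and the kernel.

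### 2.2 Importance Sampling

For a given target and proposal, the required sample size is described by Chatterjee and Diaconis (2018) and by Block and Shetty (2026). We use the truncation argument of the former. Aeckerle-Willems et al. (2026) give error bounds for kernel proposals in fixed dimension. Our task is to bound how well any proposal of the form (1) can cover its target.

### 2.3 Kernel Density Estimation

Formula (1) is a kernel density estimate. Devroye and Penrod (1984) prove distribution-free asymptotic lower bounds for such estimates on the line.

The closest work is that of Biroli and Mézard (2024). For $n=e^{\Theta(d)}$, they use fractional moments to compute the typical exponential size of (1). They treat a family of radial kernels and densities with a concentration property, including Gaussians. The Gaussian case of our Theorem 3(ii) is essentially contained in their analysis. To our knowledge, the converses over all kernels, their optimal constants, and the construction in Theorem 2 are new.

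Our main tool is the sharp Young inequality of Beckner (1975) and Brascamp and Lieb (1976). We also use the heat-capacity bound of Fradelizi et al. (2016) and their method of integrating it.

## 3. Problem Setting

Let $p=p(\cdot;\theta^*)$ be the data density, and let the *centres* $x_1,\dots,x_n$ be independent draws from $p$. The kernel $\kappa$ is any probability density on $\mathbb R^d$. It may depend on $p$, $n$ and $d$, but not on the centres. With $q$ as in (1), define

$$
V=\int \frac{p^2}{q}\in[1,\infty].
$$

The integrand is $0$ where $p=0$ and $\infty$ where $q=0<p$. If $q>0$ on $\{p>0\}$, as MECO requires, then

$$
\sigma_g^2\ \ge\ Z(\theta^*)^2\,(V-1).
$$

A large variance need not prevent accurate estimation, so we also study the estimate itself. For noise samples $z_1,\dots,z_m\sim q$ and deterministic weights $\lambda_j\ge0$ that sum to one, let

$$
W=\sum_{j=1}^m\lambda_j\frac{p(z_j)}{q(z_j)} .
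$$

This is the estimated partition function divided by the true one. With the parameter held at $\theta^*$, MECO's moving average

$$
u_t=(1-\gamma_t)u_{t-1}+\gamma_t\,\frac{p_0(z_t;\theta^*)}{q(z_t)},\qquad \gamma_1=1,
$$

has the form $u_m=Z(\theta^*)W$.

**Mini-batches.** Suppose each step selects $n$ distinct training points at random and uses their mixture (1) both to draw and to weight its noise samples. Then Theorems 1 and 3(i) hold with $n$ equal to the batch size, however large the training set is.

## 4. Theoretical Analysis

We first treat the variance, then the sample sizes, and finally two modifications of the noise. Proofs are in the appendix.

### 4.1 The Smallest Possible Variance

For real $N\ge1$, put $\rho_N=\min\{1/3,\sqrt{1-N^{-2/d}}\}$ and

$$
\Phi_d(N)=\frac1N\left(\frac{2-2\rho_N}{(1-\rho_N^2)^2}\right)^{d/2}
=\begin{cases}\left(\dfrac{2}{1+\rho_N}\right)^{d/2},& N\le (9/8)^{d/2},\\[2ex] \dfrac1N\left(\dfrac{27}{16}\right)^{d/2},& N\ge(9/8)^{d/2}.\end{cases}
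$$

**Theorem 1.** *For all $d,n\ge1$, every density $p$ and every kernel $\kappa$,*

$$
\mathbb E\,V^{-1/2}\le \sqrt n\,(16/27)^{d/4}.
$$

*Hence $\mathbb EV\ge(27/16)^{d/2}/n$, and $V\ge\delta^2(27/16)^{d/2}/n$ with probability at least $1-\delta$. Moreover, if $n\ge2$ and $s=2\rho_n/(1+\rho_n)$, then $\mathbb EV^{-s}\le\Phi_d(n)^{-s}$. In particular, $\mathbb EV\ge\max\{1,\Phi_d(n)\}$.*

**Remark:** No smoothness, moment or shape condition is imposed. For $d=784$ and $n=60000$, the sizes of MNIST, $\Phi_d(n)$ exceeds $10^{91}$. A direct evaluation of (1) takes $n$ kernel evaluations, so reducing the variance by enlarging $n$ still leaves an exponential work bound.

**Theorem 2.** *For all $d\ge100$ and $n\ge d^4$, there are a density $p$ and a kernel $\kappa$ such that*

$$
\mathbb EV\le 50\,d^2\max\{1,\Phi_d(n/d^4)\}.
$$

**Remark:** For $n\ge d^4(9/8)^{d/2}$, the two theorems determine $\inf_{p,\kappa}\mathbb EV$ within a factor $50d^6$. For all $n\ge d^4$ they determine it within $e^{o(d)}$, because $d^{-1}\log\Phi_d(N)$ is a fixed, uniformly continuous function of $d^{-1}\log N$.

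### 4.2 The Trade-off Between Training Points and Noise Samples

**Definition 1.** Let $\nu\ge0$. A density $p$ on $\mathbb R^d$ belongs to $\mathcal H_\nu$ if $F(r)=\log\int p^r$ is finite on a neighbourhood of $[1,2]$ and $r^2F''(r)\le\nu d$ on $[1,2]$.

The quantity $r^2F''(r)$ is the heat capacity of the energy $-\log p$ at inverse temperature $r$. Every log-concave density lies in $\mathcal H_1$, because $r\mapsto r^d\int p^r$ is then log-concave (Fradelizi et al., 2016, Theorem 2.9). Gaussians lie in $\mathcal H_{1/2}$. The uniform density on any set of finite positive volume lies in $\mathcal H_0$.

The most favourable member of $\mathcal H_\nu$ turns out to be

$$
\phi_\nu(x)\propto\exp(-\nu d\,\|x\|^{1/\nu}),
$$

where $\phi_0$ denotes the uniform density on the unit ball. By scaling, $\phi_\nu$ satisfies $r^2F''(r)=\nu d$. It is log-concave for $\nu\le1$.

We describe the trade-off by a parameter $s\in(0,1)$. Let $b\in[1-s/2,1)$ and $c=2-s-b$ solve

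$$
b(1-b)=b^{2\nu}c(1-c), \tag{2}
$$

and set

$$
\tau=\frac{s(1-s)}{c(1-c)},\qquad a=\frac12\log\frac{bc}{1-s}+\nu(b-1-\log b),\qquad \ell=a+\frac12\log\tau . \tag{3}
$$

Lemma 3 shows that the solution is unique and that $a$ takes every positive value as $s$ varies.

**Theorem 3.** *Fix $\nu\ge0$, $s\in(0,1)$ and $\delta>0$.*

*(i) Suppose that*

$$
(1-s)\log n+s\log m\le\big[(1-s)a+s\ell-\delta\big]d. \tag{4}
$$

*Then for every $p\in\mathcal H_\nu$, every kernel and all weights $\lambda_j$,*

$$
\mathbb E\min\{W,1\}\le\frac{16\nu}{\delta^2d}+2e^{-\delta d/4}.
$$

*(ii) Let $p$ be an invertible affine image of $\phi_\nu$, and let $\kappa=\mathcal N(0,\tau\operatorname{Cov}(p))$. Draw the $z_j$ independently given the centres, and take $\lambda_j=1/m$. If $n\ge e^{(a+\delta)d}$ and $m\ge e^{(\ell+\delta)d}$, then $\mathbb E|W-1|\to0$ as $d\to\infty$.*

Thus the curve $(a,\ell)$ is the exact boundary of the exponents attainable within $\mathcal H_\nu$. It meets the diagonal at $\tau=1$.

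**Corollary 1.** *Let $b\in[2/3,1)$ solve $b^{2\nu}(2-b)=4(1-b)$, and put*

$$
\alpha_\nu=\tfrac12\log(2-b)+\nu(b-1-\log b).
$$

*Fix $\delta>0$ and let $d\to\infty$. If $n,m\le e^{(\alpha_\nu-\delta)d}$, then $W\to0$ in probability, uniformly over $p\in\mathcal H_\nu$ and $\kappa$. If $n,m\ge e^{(\alpha_\nu+\delta)d}$, then the conclusion of Theorem 3(ii) holds with $\kappa=\mathcal N(0,\operatorname{Cov}(p))$.*

| Data densities | $\nu$ | $\alpha_\nu$ | Attained by |
|---|---|---|---|
| Uniform on a set | $0$ | $0.1438$ | ellipsoids |
| Gaussian | $1/2$ | $0.1226$ | every Gaussian |
| Log-concave | $1$ | $0.1103$ | $p\propto e^{-\lVert x\rVert}$ |

**Remark:** Some restriction on $p$ is necessary in Theorem 3(i). A mixture over many scales admits a consistent estimate with $n=d^5$ and $m=d$, although its variance is exponential. On the other hand, the parameter need not be frozen. The estimate still collapses along iterates that stay within bounded $\chi^2$-divergence of $p$. Appendix A.4 proves both statements.

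Changing the optimizer does not remove the obstruction in the worst case.

**Corollary 2.** *Let $p\in\mathcal H_\nu$, assume (4) with $\nu,s,\delta$ fixed, and let (1) use the whole training set. With probability $1-O(1/d)$ over that set, there are two models $p_0^\pm(x;\theta)$, $\theta\in\mathbb R$, such that*

$$
p_0^\pm(\cdot;0)=p,\qquad \mathcal L^\pm(\theta)-\min\mathcal L^\pm=\tfrac12(\theta\mp1)^2,
$$

*and the following holds. Any randomized algorithm that observes the functions $p_0(x;\cdot)$ only at the training points and at $m$ samples from $q$ has expected optimality gap at least $(1-e^{-\delta d/4})/2$ on one of the two models.*

**Remark:** Both objectives satisfy the PL condition with $\mu=1$. The models depend on the training set. This is a lower bound for optimization with the data held fixed, which is the setting of MECO's convergence theorems.

### 4.3 Modifying the Noise Distribution

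**Fitted kernels.** Arbitrary dependence on both $p$ and the centres must be excluded, since $n=1$ and $\kappa=p(\cdot+x_1)$ give $q=p$. Accurate moment fitting, however, changes little.

Suppose a data-dependent kernel satisfies $\hat\kappa\le K\kappa$ on an event $E$, where $\kappa$ is fixed. On $E$, its value of $V$ is at least $1/K$ times that of $\kappa$. The proof of Theorem 3(i) also applies, with $Km$ in place of $m$ in (4) and $\mathbb P(E^c)$ added to the bound.

For a fitted Gaussian, use coordinates in which the data have mean $\mu_p$ and identity covariance. If $\|\hat\Sigma-I\|\le\varepsilon<1$ and $\|\hat\mu-\mu_p\|^2\le\varepsilon^2d$, then

$$
\mathcal N(\hat\mu,\hat\Sigma)\le\left(\frac{(1+\varepsilon)^2e^{\varepsilon}}{1-\varepsilon}\right)^{d/2}\mathcal N\big(\mu_p,(1+\varepsilon)^2I\big),
$$

because $\|y-\mu_p\|^2\le(1+\varepsilon)(\|y-\hat\mu\|^2+\varepsilon d)$. Hence a fit with $\varepsilon=o(1)$ with probability $1-o(1)$ leaves the exponents in our lower bounds unchanged.

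**Shrinking the centres.** One may also contract the data before adding noise, as the forward process of a diffusion model does.

**Proposition 1.** *Replace each $x_i$ in (1) by $Ax_i$, where $A$ is a fixed matrix with $|\det A|=D^d$ and $0<D\le1$. For every density and every kernel,*

$$
\mathbb EV^{-1/2}\le\sqrt n\,\exp\left(-\frac{D^2d}{2e^2}\right).
$$

**Remark:** The order $D^2d$ is correct. For $p=\kappa=\mathcal N(0,I)$, $A=DI$ and $n=1$, we have $V=\exp(D^2\|x_1\|^2)$.

## 5. Case Study: Gaussian Data

For $\nu=1/2$, Corollary 1 gives $b=3-\sqrt5$ and

$$
\alpha_{1/2}=\frac12\left(\log\frac{1+\sqrt5}{2}+2-\sqrt5\right).
$$

No kernel estimates the partition function consistently with a smaller exponent for $\max\{n,m\}$, even if it is designed with knowledge of $p$. The kernel $\mathcal N(0,\operatorname{Cov}(p))$ attains this exponent. For centred data, it is the population version of the kernel of Jiang et al.

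An elementary example shows that poor coverage can also drive the iterates away from the truth. Let $\psi(x)=\|x\|^2/2-3d/4$ and $p_0(x;\theta)=e^{-\theta\psi(x)}$. This is the family $\mathcal N(0,I/\theta)$, and we take $\theta^*=1$. The shift $3d/4$ does not affect the normalized family, but our proof uses it.

**Proposition 2.** *Run MECO on this model with noise (1), $\kappa=\mathcal N(0,I)$, any $n$, and $\theta_1=1$. Use any step sizes $\eta_t>0$ and averaging weights $\beta_t,\gamma_t\in(0,1]$, with both averages initialized from the first samples. With probability at least $1-2Te^{-d/75}$,*

$$
\theta_{t+1}\ge\theta_t+\eta_td/8\qquad\text{for all }t\le T.
$$

**Remark:** The population loss is $\frac d2(\theta-\log\theta)$ plus a constant. It therefore increases at every one of exponentially many steps, even from a start at its minimizer.

## 6. Conclusion

For well-specified models and kernels independent of the centres, we found the optimal variance exponent of data-plus-noise distributions over all densities. Under a heat-capacity bound, we also found the optimal trade-off between the two sample sizes. Polynomial guarantees for MECO in high dimension thus require a different kind of noise. Our bounds do not cover general learned proposals or Markov chain sampling. They also do not cover methods that avoid the partition function, such as conditional NCE (Ceylan and Gutmann, 2018).

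## References

- C. Aeckerle-Willems, I. Klebanov and S. Weissmann. Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989, 2026.
- W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics* 102, 1975.
- G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
- A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.
- H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics* 20, 1976.
- C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability* 28, 2018.
- O. Chehab, A. Hyvärinen and A. Risteski. Provable benefits of annealing for estimating normalizing constants: importance sampling, noise-contrastive estimation, and beyond. arXiv:2310.03902, 2023.
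- L. Devroye and C. S. Penrod. Distribution-free lower bounds in density estimation. *Annals of Statistics* 12, 1984.
- M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016. arXiv:1508.04093.
- M. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13, 2012.
- W. Jiang, J. Qin, L. Wu, C. Chen, T. Yang and L. Zhang. Learning unnormalized statistical models via compositional optimization. *ICML*, 2023. arXiv:2306.07485.
- H. Lee, C. Pabbaraju, A. Sevekari and A. Risteski. Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189, 2022.
- B. Liu, E. Rosenfeld, P. Ravikumar and A. Risteski. Analyzing and improving the optimization landscape of noise-contrastive estimation. *ICLR*, 2022.

## Appendix A. Analysis

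### A.1 Supporting Lemmas

Write $\bar u=1-u$. Call $(s,b,c)\in(0,1)^3$ *admissible* if $s+b+c=2$. The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) states that, for admissible exponents and nonnegative functions on $\mathbb R^d$,

$$
\iint f(z)k(z-x)g(x)\,dx\,dz\le Y^d\,\|f\|_{1/c}\|k\|_{1/s}\|g\|_{1/b},
\qquad
Y^2=\frac{\bar s^{\bar s}}{s^s}\cdot\frac{\bar b^{\bar b}}{b^b}\cdot\frac{\bar c^{\bar c}}{c^c}.
$$

**Lemma 1.** *Let the centres in (1) have common marginal density $g$. For admissible exponents, a fixed function $f\ge0$ and a fixed measurable set $S$,*

$$
\mathbb E\left[\mathbf 1\{\text{all centres lie in }S\}\int fq^s\right]\le n^{\bar s}\,Y^d\,\|f\|_{1/c}\,\|g\mathbf 1_S\|_{1/b}.
$$

*Proof.* On the indicated event, subadditivity of $y\mapsto y^s$ gives

$$
q(z)^s\le n^{-s}\sum_i\kappa(z-x_i)^s\,\mathbf 1_S(x_i).
$$

Multiply by $f$, integrate, and take expectations. Then apply Young's inequality with $k=\kappa^s$, for which $\|k\|_{1/s}=1$. ∎

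The next lemma expresses $Y$ through a triangle with sides $1$, $R$ and $\sqrt\tau$. In our constructions these are the lengths of a target point, a centre, and their difference.

**Lemma 2.** *For admissible exponents, define positive numbers by*

$$
R^2=\frac{b\bar b}{c\bar c},\qquad \tau=\frac{s\bar s}{c\bar c},\qquad \rho^2=\frac{\bar b\bar c}{bc}.
$$

*Then*

$$
1-\rho^2=\frac{\bar s}{bc},\qquad \tau=1+R^2-2\rho R,\qquad Y^2=(1-\rho^2)R^{2\bar b}\tau^{-s}.
$$

*Proof.* The first identity is $bc-\bar b\bar c=b+c-1=\bar s$. For the second, note that $\rho R=\bar b/c$ and $\bar b+\bar c=s$. Hence

$$
c\bar c\,(1+R^2-2\rho R)=c\bar c+b\bar b-2\bar b\bar c=s-s^2.
$$

The right side of the third identity equals $\frac{\bar s}{bc}(b\bar b)^{\bar b}(c\bar c)^{\bar c}(s\bar s)^{-s}$, which is $Y^2$. ∎

**Lemma 3.** *Equation (2) has a unique solution $b\in[1-s/2,1)$. The quantity $a$ in (3) takes every positive value as $s$ ranges over $(0,1)$. Moreover,*

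$$
-\log Y-\nu(\bar b+b\log b)=\bar sa+s\ell. \tag{5}
$$

*Proof.* Equation (2) says that $R=b^\nu$. Since $b=\bar s+\bar c$ and $c=\bar s+\bar b$,

$$
R^2=\frac{1+\bar s/\bar c}{1+\bar s/\bar b}.
$$

As $b$ increases from $1-s/2$ to $1$, this decreases strictly from $1$ to $0$. Meanwhile $b^{2\nu}\in(0,1]$ is nondecreasing. So the solution exists, is unique, and is continuous in $s$.

As $s\to0$, we have $b,c\to1$ and thus $a\to0$. As $s\to1$, the bound $\bar c\ge s/2$ gives $b^{2\nu}(1+\bar s/\bar b)\to1$. This forces $\bar s/\bar b\to0$ along any subsequence with $\bar b\to0$. The same limit is immediate along subsequences with $\bar b$ bounded away from zero. Therefore $1-\rho^2\le2\bar s/\bar b\to0$ and $a\to\infty$.

Finally, substitute $R=b^\nu$ into Lemma 2. The left side of (5) becomes $a+\frac s2\log\tau=\bar sa+s\ell$. ∎

We also use two elementary facts. First, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, by the Chernoff bound. Second, for $d\ge2$, a uniform unit vector $\xi$, and $\rho\in[0,1)$,

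$$
\mathbb P(\xi_1\ge\rho)\ge\frac{(1-\rho^2)^{d/2}}{2d}. \tag{6}
$$

To see this, let $\omega_d$ be the volume of the unit ball. The cap has area at least that of its base, $\omega_{d-1}(1-\rho^2)^{(d-1)/2}$. The sphere has area $d\omega_d\le2d\omega_{d-1}$.

### A.2 Proof of Theorem 1

Fix $\rho\in(0,1/3]$. Set $s=2\rho/(1+\rho)\le1/2$, $b=c=1-s/2$, and $r=1/b$. Lemma 2 holds with this $\rho$, with $R=1$, and with $\tau=2-2\rho$.

Let $p_K=p\mathbf 1\{p\le K\}$, with $K$ large enough that $0<\|p_K\|_r<\infty$. If $V<\infty$, then almost everywhere

$$
p_K^r=\left(\frac{p_K^2}{q}\right)^{\frac{s}{2-s}}\big(p_Kq^s\big)^{\frac1{2-s}}\,p_K^{\frac{1-2s}{2-s}}.
$$

The three outer exponents are nonnegative and sum to one. Hölder's inequality and $\int p_K\le1$ give

$$
V^{-s}\,\|p_K\|_r^2\le\int p_Kq^s .
$$

This is also true when $V=\infty$. Apply Lemma 1 with $f=p_K$, $g=p$ and $S=\{p\le K\}$. The factor $\|p_K\|_r^2$ cancels, leaving

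$$
\mathbb E\Big[V^{-s}\,\mathbf 1\{\max_ip(x_i)\le K\}\Big]\le n^{\bar s}Y^d.
$$

Let $K\to\infty$. By monotone convergence and Lemma 2,

$$
\mathbb EV^{-s}\le n^{1-s}(1-\rho^2)^{d/2}(2-2\rho)^{-sd/2}. \tag{7}
$$

At $\rho=1/3$ we have $s=1/2$, and the right side is $\sqrt n(16/27)^{d/4}$. This equals $\Phi_d(n)^{-1/2}$ when $n\ge(9/8)^{d/2}$.

For $2\le n\le(9/8)^{d/2}$, take $\rho=\rho_n$. Then $(1-\rho^2)^{d/2}=1/n$, and the right side of (7) is $[n(2-2\rho)^{d/2}]^{-s}=\Phi_d(n)^{-s}$.

The remaining claims follow from Jensen's inequality, Markov's inequality and $V\ge1$. ∎

### A.3 Proof of Theorem 2

The density is a mixture of nested balls. Each ball is covered cheaply by centres from the next smaller one. Only the innermost ball has to cover itself, and we give it as little mass as possible.

**Construction.** Put $N=n/d^4$, $\rho=\rho_N$, $\tau=2-2\rho$, and $Q=(1-\rho^2)^{-d/2}$. Then $Q\le N$ and $\Phi_d(N)=Q^2\tau^{d/2}/N$.

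Let $k$ be the largest integer in $[0,d]$ with $2^{k+1}-1\le N/Q$. For $0\le j\le k$, set $\pi_j=2^j/(2^{k+1}-1)$ and $r_j=d^j$. Let $U_r$ be the uniform density on the ball $B_r$ of radius $r$ about the origin. Define

$$
p=\sum_{j=0}^k f_j,\quad f_j=\pi_jU_{r_j},\qquad
\kappa=\frac1{k+2}\left(U_{\sqrt\tau}+\sum_{j=1}^kU_{r_j+r_{j-1}}+U_{2r_k}\right).
$$

By the choice of $k$, we have $\pi_0\ge Q/N$. If $k<d$, maximality gives $\pi_0<3Q/N$. If $k=d$, then $\pi_0\le2^{-d}$, while $Q\tau^{d/2}=(2/(1+\rho))^{d/2}\le2^d$. In both cases,

$$
\pi_0Q\tau^{d/2}\le3\max\{1,\Phi_d(N)\}. \tag{8}
$$

**Useful centres.** Fix $j$ and a nonzero $z\in B_{r_j}$. We define a set $G$ of centres that cover $z$.

If $j\ge1$, take $G=B_{r_{j-1}}$. Its $p$-mass is at least $\pi_j/2$. Since $(1+1/d)^d\le e$, every $x\in G$ satisfies

$$
\kappa(z-x)\ge \frac{U_{r_j}(z)}{e(k+2)}.
$$

If $j=0$, take $G=\{x\in B_1:\langle x,z\rangle\ge\rho\|x\|\|z\|\}$. By (6), its $p$-mass is at least $\pi_0/(2dQ)$. The convex function $y_1^2+y_2^2-2\rho y_1y_2$ has maximum $\max\{1,\tau\}=\tau$ on $[0,1]^2$. Thus every $x\in G$ satisfies $\|z-x\|^2\le\tau$, and

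$$
\kappa(z-x)\ge\frac{\tau^{-d/2}U_1(z)}{k+2}.
$$

In both cases the expected number of centres in $G$ is at least $n\pi_0/(2dQ)\ge d^3/2$. Except with probability $e^{-d^3/16}$, at least half the expected number fall in $G$. Then

$$
\frac{f_j(z)}{q(z)}\le\begin{cases}4e(k+2),&j\ge1,\\ 4d(k+2)Q\tau^{d/2},&j=0.\end{cases} \tag{9}
$$

The last component of $\kappa$ ensures that $f_j(z)/q(z)\le(d+2)(2d^d)^d$ always holds. For $d\ge100$, the product of this bound and $e^{-d^3/16}$ is at most one. So $\mathbb E[f_j(z)/q(z)]$ exceeds the right side of (9) by at most one.

**Summation.** If $j$ is the smallest index with $z\in B_{r_j}$, then $p(z)\le2f_j(z)$, because successive nonzero terms have ratio $2d^{-d}$. Hence $p^2\le4\sum_jf_j^2$. Using (8) and (9),

$$
\mathbb EV\le4\Big[4d(d+2)\pi_0Q\tau^{d/2}+4e(d+2)+1\Big]\le50d^2\max\{1,\Phi_d(N)\}. \qquad ∎
$$

### A.4 Proof of Theorem 3

**Part (i).** Let $h=-F'(1)$ be the entropy of $p$. We have $F(1)=0$, so integrating $F''(r)\le\nu d/r^2$ twice gives

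$$
F(r)\le-(r-1)h+\nu d\,(r-1-\log r),\qquad 1\le r\le2.
$$

Since $b>1/2$, we may take $r=1/b$ and obtain

$$
\log\|p\|_{1/b}=bF(1/b)\le-\bar bh+\nu d(\bar b+b\log b). \tag{10}
$$

For $X\sim p$, the variable $-\log p(X)$ has mean $h$ and variance $F''(1)\le\nu d$. By Chebyshev's inequality, the set $\{p<e^{-h-\delta d/4}\}$ has $p$-mass at most $16\nu/(\delta^2d)$.

Put $M=me^{\delta d/4}$. Outside that set, the identity $c=\bar s+\bar b$ gives

$$
\min\{p,Mq\}\le M^sp^{\bar s}q^s\le M^se^{\bar bh+\delta d/4}\,p^cq^s.
$$

Apply Lemma 1 with $S=\mathbb R^d$ and $f=p^c$, for which $\|f\|_{1/c}=1$. The entropy cancels against (10). By (5) and then (4),

$$
\begin{aligned}
\mathbb E\int\min\{p,Mq\}
&\le\frac{16\nu}{\delta^2d}+n^{\bar s}M^s\exp\big(-(\bar sa+s\ell)d+\delta d/4\big)\\
&\le\frac{16\nu}{\delta^2d}+e^{-\delta d/2}.
\end{aligned} \tag{11}
$$

Let $w_j=p(z_j)/q(z_j)$. Since $\mathbb Ew_j\le1$, we have $\mathbb P(\max_jw_j>M)\le m/M=e^{-\delta d/4}$. Also, $\mathbb E[w_j\mathbf 1\{w_j\le M\}]$ is at most the left side of (11). The claim follows from

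$$
\min\{W,1\}\le\mathbf 1\{\max_jw_j>M\}+\sum_j\lambda_jw_j\mathbf 1\{w_j\le M\}.
$$

Only the marginal law of each $w_j$ was used, so the proof covers changing mini-batches.

**Part (ii).** An invertible affine change of coordinates preserves $p/q$ and the form of the kernel. We may therefore take $p=\phi_\nu$. Under $\phi_\nu$, the direction of $X$ is uniform and independent of its length.

For $\nu>0$, the variable $\|X\|^{1/\nu}$ has the gamma law with shape and rate $\nu d$, and

$$
\phi_\nu(z)=\frac{(\nu d)^{\nu d}}{\omega_d\,\Gamma(\nu d+1)}\,e^{-\nu d\|z\|^{1/\nu}}.
$$

Chebyshev's inequality and Stirling's formula give three facts.

1. $\operatorname{Cov}(p)=(1+o(1))I/d$ and $\omega_d=(2\pi e/d)^{d/2}e^{o(d)}$.
2. On a shell of $p$-mass $1-o(1)$, uniformly, $\|z\|=1+o(1)$ and $p(z)\le\omega_d^{-1}e^{o(d)}$.
3. The shell $S_d=\{x:b-1/d\le\|x\|^{1/\nu}\le b\}$ has $p$-mass $e^{-\nu d(b-1-\log b)+o(d)}$. On it, $\|x\|=b^\nu+o(1)=R+o(1)$.

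For $\nu=0$, the same facts hold with $R=1$ and $S_d=\{x:1-1/d\le\|x\|\le1\}$.

Fix $z$ in the shell of fact 2, and take $\rho$ from Lemma 2. Let

$$
G=\{x\in S_d:\langle x,z\rangle\ge\rho\|x\|\|z\|\}.
$$

By (6) and fact 3, $G$ has $p$-mass at least $e^{-ad-o(d)}$. By Lemma 2, every $x\in G$ satisfies $\|z-x\|^2\le\tau+o(1)$. Fact 1 then gives

$$
\kappa(z-x)\ge(2\pi e\tau/d)^{-d/2}e^{-o(d)}=\tau^{-d/2}\omega_d^{-1}e^{-o(d)}.
$$

The expected number of centres in $G$ is at least $e^{\delta d-o(d)}$. By the Chernoff bound, $q(z)\ge\omega_d^{-1}e^{-\ell d-o(d)}$ with probability $1-o(1)$, uniformly in $z$. With $K=e^{(\ell+\delta/2)d}$, fact 2 now yields

$$
\Delta:=\mathbb E\int p\,\mathbf 1\{p>Kq\}\to0.
$$

Following Chatterjee and Diaconis (2018), we split each weight at $K$. Given the centres, the variables $w_j\mathbf 1\{w_j\le K\}$ are independent and have second moment at most $K$. Their expected bias is $\Delta$, and the discarded part has mean $\Delta$. Therefore

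$$
\mathbb E|W-1|\le\sqrt{K/m}+2\Delta\to0. \tag{12}
$$

This proves the theorem. ∎

**The remark after Corollary 1.** For the first statement, use the construction of A.3 with $k=\lfloor\log_2d\rfloor$, $\tau=2$ and $n=d^5$. Then $1/(2d)\le\pi_0\le1/d$, and the unit ball has $p$-mass at most $2/d$. At any other point of the support, the case $j\ge1$ of (9) gives $p/q\le8e(k+2)$ with probability $1-o(1)$. Apply (12) with $K=8e(k+2)$ and $m=d$.

For the second statement, suppose $\theta_j$ is chosen before $z_j$ is drawn, and $p_j=p(\cdot;\theta_j)$ satisfies $\int p_j^2/p\le C$ for a constant $C$. Since $\min\{p_j,Mq\}\le\max\{1,p_j/p\}\min\{p,Mq\}$, the Cauchy–Schwarz inequality gives

$$
\int\min\{p_j,Mq\}\le\left((1+C)\int\min\{p,Mq\}\right)^{1/2}.
$$

Under (4), the bound (11) and the last step of part (i) show that $\sum_j\lambda_jp_j(z_j)/q(z_j)\to0$ in probability. Hence $u_m/\max_jZ(\theta_j)\to0$ in probability.

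### A.5 Proof of Corollary 1

The function $4(1-b)/(2-b)$ decreases from $1$ to $0$ on $[2/3,1]$, so the stated root exists and is unique. Put $s=c=1-b/2$. Then $b\ge1-s/2$, equation (2) holds, $\tau=1$, and $bc/\bar s=2-b$. Thus $a=\ell=\alpha_\nu$, and Theorem 3 applies. ∎

### A.6 Proof of Corollary 2

Take $M=me^{\delta d/4}$. By (11) and Markov's inequality, with probability $1-O(1/d)$ the set $\{p>Mq\}$ has $p$-mass at least $1/2$. Choose a subset $S$ of $p$-mass exactly $1/2$ that contains no training point. Its $q$-mass is at most $1/M$. Define

$$
p_0^\pm(x;\theta)=\begin{cases}p(x)\big(2e^{\theta^2/2\mp\theta}-1\big),&x\in S,\\ p(x),&x\notin S.\end{cases}
$$

The factor in parentheses is at least $2e^{-1/2}-1>0$, and it equals one at $\theta=0$. The partition function is $e^{\theta^2/2\mp\theta}$, while the data term of $\mathcal L^\pm$ is constant. This gives the stated objectives.

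With probability at least $1-m/M$, no noise sample lies in $S$. On that event the algorithm receives the same observations under both models. For any output $\theta$, the average of the two gaps is $(\theta^2+1)/2\ge1/2$. ∎

### A.7 Proof of Proposition 1

Take $s=1/2$, $\bar b=D^2/e^2$, $c=1/2+\bar b$ and $r=1/b$. With $p_K$ as in A.2, let $J=\int p_K^r$. If $V<\infty$, then

$$
p_K^r=(p_K^2/q)^{1/3}\big(p_K^{rc}q^{1/2}\big)^{2/3}.
$$

Hölder's inequality therefore gives $V^{-1/2}J^{3/2}\le\int p_K^{rc}q^{1/2}$.

Apply Lemma 1 with $f=p_K^{rc}$, with $g$ the density of $Ax_i$, and with $S=A\{p\le K\}$. The two norms are $J^c$ and $D^{-d\bar b}J^b$. Since $b+c=3/2$, the powers of $J$ cancel. Letting $K\to\infty$,

$$
\mathbb EV^{-1/2}\le\sqrt n\,\big(Y^2D^{-2\bar b}\big)^{d/2}.
$$

The function $c\log c-\bar c\log\bar c$ vanishes at $1/2$. Its derivative $2+\log(c\bar c)$ is positive on $[1/2,3/4]$, so $\bar c^{\bar c}\le c^c$. Also $b^{-b}\le e^{\bar b}$. Hence

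$$
Y^2D^{-2\bar b}\le(e\bar b/D^2)^{\bar b}=e^{-D^2/e^2}. \qquad ∎
$$

### A.8 Proof of Proposition 2

At step $t$, MECO draws a training point $y_t$ and a noise point $z_t$, and sets $\theta_{t+1}=\theta_t-\eta_tv_t$. Here $v_t$ is a convex combination of

$$
\psi(y_j)-\frac{p_0(z_j;\theta_j)}{u_j\,q(z_j)}\,\psi(z_j),\qquad j\le t, \tag{13}
$$

and every $u_j$ is positive.

Marginally, $y_j\sim\mathcal N(0,I)$ and $z_j\sim\mathcal N(0,2I)$. The Chernoff bound for the tail of $\chi_d^2$ beyond $rd$ is $e^{-d(r-1-\log r)/2}$. Taking $r=5/4$ and $r=3/4$ gives

$$
\mathbb P(\|y_j\|^2>5d/4)\le e^{-d/75},\qquad \mathbb P(\|z_j\|^2<3d/2)\le e^{-d/75}.
$$

By a union bound, with probability at least $1-2Te^{-d/75}$, we have $\psi(y_j)\le-d/8$ and $\psi(z_j)\ge0$ for all $j\le T$. On this event every term (13), and hence every $v_t$, is at most $-d/8$. ∎
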